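# Adaptive Stable Random Projections: When a Few Bits Beat Full Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the full-information variance of $\alpha$-stable random projections is a true limit for estimating $\sum_i|x_i|^\alpha$ from $n$ linear measurements. The binary and multi-bit codes of Li [11] approach this variance from above. We show that it is a limit exactly when $\alpha=0+$ or $\alpha=2$. For every $0<\alpha<2$ it can be beaten with finitely many bits per measurement and finitely many rounds, by letting a threshold decide what to measure next.

For $\alpha=1$, the variance coefficient of independent projections is 2.087 with two bits and 2 with infinitely many. We give a 2-bit scheme whose coefficient is provably below 1.97 and numerically about 1.83. A recursive scheme with more bits brings the coefficient below 1.235.

Adaptivity is necessary for the latter result. Using Poisson hyperplane tessellations, we prove that every non-adaptive linear scheme for $\alpha=1$ has coefficient at least $3/2$, whatever its matrix, precision and estimator.

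## 1 Introduction

The task is to estimate
$$\Lambda_\alpha=\sum_{i=1}^N|x_i|^\alpha,\qquad 0<\alpha\le2,$$
from $n$ linear measurements of $x\in\mathbb R^N$. Write $S(\alpha,\Lambda)$ for the law with characteristic function $e^{-\Lambda|t|^\alpha}$. If the $s_{ij}$ are i.i.d. $S(\alpha,1)$, then the stable random projections [6]
$$y_j=\sum_{i=1}^N x_is_{ij},\qquad j=1,\dots,n,\tag{1}$$
are i.i.d. $S(\alpha,\Lambda_\alpha)$.

Li [11] compares each $|y_j|$ with a few thresholds and keeps only the outcome. The variance of the resulting estimator is judged against the Cramér–Rao bound for the uncoded $y_j$. That bound, however, concerns one particular experiment. Could another choice of $n$ linear measurements do better, even if each is recorded with only a few bits?

### 1.1 Measurement Schemes

A *scheme* chooses vectors $a_1,\dots,a_n$, possibly at random, observes the numbers $\langle a_j,x\rangle$, and outputs $\hat\Lambda$. The estimator may use the $a_j$. In an *adaptive* scheme, $a_j$ may depend on earlier outcomes. For a data stream, each round of adaptivity costs one pass. In a *$b$-bit* scheme, each measurement is seen only through a map to $2^b$ labels, chosen before that measurement is made.

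Thresholds require a rough idea of the scale. We fix any $R>1$ and assume $M\le\Lambda_\alpha\le RM$, with $M$ known. In the case $\alpha=0+$, the target $\Lambda_{0+}$ is the number of nonzero entries, and their magnitudes lie in a known range $[1,e^L]$. Schemes may depend on $N,M,L$. They have *variance coefficient* $V$ if
$$E\big(\hat\Lambda/\Lambda_\alpha-1\big)^2\le\frac{V+o(1)}n\qquad(n\to\infty),$$
uniformly in $N,M,L$ and $x$. Let $V^{\rm ad}_\alpha$ and $V_\alpha^{\rm na}$ be the infima of $V$ over adaptive and non-adaptive schemes.

The first three rows below are from [11]. The last three are established here.

| Scheme | $\alpha=0+$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Independent projections, 1 bit | 1.544 | 2.467 | 3.066 |
| Independent projections, 2 bits | 1.122 | 2.087 | 2.236 |
| Independent projections, full information | 1 | 2 | 2 |
| Best non-adaptive scheme | 1 | in $[3/2,\,2]$ | 2 |
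| Best adaptive 2-bit scheme | $\ge1$ | $<1.97$ | $\ge2$ |
| Best adaptive scheme | 1 | $<1.235$ | 2 |

### 1.2 Earlier Work

Estimators for (1) are developed in [10, 12, 1], and those in [12, 1] attain the Cramér–Rao bound asymptotically. We know of no earlier linear scheme with a smaller coefficient.

Kipnis and Duchi [9] adapt the *thresholds* applied to i.i.d. samples. We borrow their pilot stage, but adapting thresholds cannot produce more information than the samples contain. Adapting the *measurement vectors* is known to help in sparse recovery [7]. Observation times of diffusions have also been chosen adaptively to increase Fisher information [8].

The usual lower bound for linear sketches takes $x$ to be Gaussian [2, 5]. In our terms it gives $V^{\rm ad}_\alpha\ge\alpha^2/2$. This is sharp at $\alpha=2$, equals $1/2$ at $\alpha=1$, and vanishes as $\alpha\to0$.

## 2 Fisher Information of Independent Projections

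Let $f$ be the density of $z\sim S(\alpha,1)$, and put
$$\rho(z)=-\frac1\alpha\Big(1+\frac{zf'(z)}{f(z)}\Big),\qquad h(z)=\frac{z\rho'(z)}\alpha .$$
Then $\rho$ and $-h$ are the first two derivatives at $\theta=0$ of the log-density of $S(\alpha,e^\theta)$. The information about $\log\Lambda_\alpha$ in one projection is
$$I_\alpha=E\rho^2(z)=Eh(z)>0 .$$
The full-information coefficient is $1/I_\alpha$. It equals 1, 2 and 2 at $\alpha=0+$, 1 and 2.

For $0<\alpha<2$, $f$ is smooth and positive, with $f(z)\sim c_\alpha|z|^{-1-\alpha}$ and $f^{(k)}(z)=O(|z|^{-1-\alpha-k})$ at infinity [17]. Hence $\rho$ and $h$ are bounded.

## 3 Adaptive Bisection and Estimation

Let $0<\alpha<2$. A pilot round with $o(n)$ one-bit measurements gives a rough estimate $\tilde\Lambda$. We divide all later projections by $\tilde\Lambda^{1/\alpha}$, so that they are nearly $S(\alpha,1)$. Any linear combination of projections costs only one measurement of $x$.

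Fix $0<w<1$. For independent $z_1,z_2\sim S(\alpha,1)$, the combination
$$u=w^{1/\alpha}z_1+(1-w)^{1/\alpha}z_2$$
is again $S(\alpha,1)$. Having measured $u$, we can spend one more measurement to learn both $z_1$ and $z_2$. We call this a *split*. Its conditional Fisher information is
$$\iota(u)=E\big[(\rho(z_1)+\rho(z_2)-\rho(u))^2\mid u\big].$$
Since $E\iota(u)=I_\alpha$, a split is on average exactly as good as a fresh projection. But we see $u$ before deciding, so we can split only when $\iota(u)>I_\alpha$. The two parts can then be treated in the same way.

> **Algorithm 1** (bisection with depth $D$ and interval $B$).
>
> **Prepare:** Place independent projections at the leaves of a complete binary tree of depth $D$, without measuring them. A node $\nu$ with children $\nu0,\nu1$ has value $u_\nu=w^{1/\alpha}u_{\nu0}+(1-w)^{1/\alpha}u_{\nu1}$.
>
> **Collect:** Measure the root. Level by level, split each internal node whose value is known and lies in $B$, by measuring $u_{\nu0}$ and solving for $u_{\nu1}$.
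>
> **Output:** $T=\sum\rho(u_\nu)$, summed over the known nodes that were not split.

The *bisection scheme* averages $T$ over independent trees and reports $\hat\Lambda=\tilde\Lambda\exp(\bar T/ET^2)$. Here and in Theorem 1, expectations refer to leaves with law $S(\alpha,1)$.

**Theorem 1.** *The bisection scheme uses $D+2$ rounds, including the pilot. It has variance coefficient $V$, where*
$$\frac1V=\frac{I_\alpha+E\sum_{\nu\ \rm split}\iota(u_\nu)}{1+E\,\#\{\nu\ {\rm split}\}}.\tag{2}$$
*For every $\epsilon>0$ there is a finite $b$ such that a $b$-bit version has coefficient $V+\epsilon$.*

**Proof:** See Appendix A. $\square$

### 3.1 $\alpha=1$

Take $w=1/2$ and write $u=\tan\phi$, so that $\phi$ is uniform on $(-\pi/2,\pi/2)$. Appendix B shows that
$$\iota(u)=\frac12+\frac{\cos2\phi+\cos4\phi}4 .\tag{3}$$
A split at $u=0$ is therefore worth two fresh projections. A split is profitable exactly when $|u|<\tau:=1/\sqrt3$, which happens at one third of the roots. Small parents tend to have small children, and this threshold is just large enough for every split to offer at least one further split on average.

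**Theorem 2.** *For $\alpha=1$, $w=1/2$ and $B=[-\tau,\tau]$, the coefficient in (2) satisfies*
$$\frac1V\ge\frac12+\frac{9\sqrt3}{16\pi}\cdot\frac D{D+3}.$$
*In particular, $V<1.732$ for $D=1$ and $V<1.477$ for $D=4$. Moreover,*
$$V_1^{\rm ad}\le\frac{16\pi}{8\pi+9\sqrt3}<1.235 .$$

**Proof:** See Appendix B. $\square$

### 3.2 General $0<\alpha<2$

Although $\iota$ has no closed form in general, it is enough to know that it is not constant.

**Theorem 3.** *For every $0<\alpha<2$, some three-round scheme with finitely many bits per measurement has variance coefficient strictly less than $1/I_\alpha$.*

**Proof:** See Appendix B. $\square$

## 4 2-Bit Adaptive Coding and Estimation

For $\alpha=1$, two bits suffice. Let
$$(t_1,t_2,t_3)=(1/\sqrt3,\ 1,\ \sqrt3),\qquad Q(y)=\#\{j:|y|>t_j\}.$$
This is a 2-bit code of the kind used in [11]. After the pilot, take pairs of normalized projections $z_1,z_2$, and put
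$$u=\frac{z_1+z_2}2,\qquad v=\frac{z_1-z_2}2 .$$
Record $Q(u)$. If $Q(u)=0$, also record $Q(v)$. Then move to the next pair. There are seven possible outcomes, and the estimate is one Fisher scoring step computed from their counts.

**Theorem 4.** *This 2-bit scheme has a variance coefficient less than $1.97$.*

**Proof:** See Appendix C. $\square$

The proof uses coarse bounds that can be checked by hand. Evaluating its three integrals by Simpson's rule gives a coefficient of about 1.83.

## 5 Lower Bounds

### 5.1 $\alpha=0+$ and $\alpha=2$

At the two endpoints, no linear scheme beats independent projections. The case $\alpha=2$ is the standard Gaussian argument, included for completeness.

**Theorem 5.** *$V^{\rm ad}_{0+}=V^{\rm na}_{0+}=1$ and $V^{\rm ad}_2=V^{\rm na}_2=2$.*

**Proof:** See Appendix D. $\square$

Together, Theorems 3 and 5 answer the question of Section 1 for every $\alpha$.

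### 5.2 $\alpha=1$

A fixed matrix might try to imitate bisection by using dependent rows. To bound all matrices at once, we give $x$ i.i.d. Cauchy entries, a choice also made for $\ell_1$ embeddings in [13]. The measurements then form a multivariate Cauchy vector with arbitrary dependence.

**Theorem 6.** *Let $x$ have i.i.d. $S(1,e^\theta)$ entries. For every matrix $A$ with $n$ rows, the Fisher information about $\theta$ in $Ax$ is at most $2n/3$. Consequently $V_1^{\rm na}\ge3/2$.*

**Proof:** See Appendix E. $\square$

By Theorems 1, 2 and 6, six rounds of finite-bit measurements have a smaller variance coefficient for the $\ell_1$ norm than every non-adaptive linear sketch with infinite precision.

## 6 Extension and Future Work

We have not determined the optimal coefficients for $0<\alpha<2$. At $\alpha=1$, the bounds are
$$1/2\le V_1^{\rm ad}<1.235,\qquad 3/2\le V_1^{\rm na}\le2 .$$
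We conjecture that $V_1^{\rm na}=2$. This would follow if $2n/3$ could be replaced by $n/2$ in Theorem 6. On the adaptive side, one could let $w$ depend on the observed value, or combine several nodes in one measurement. We also do not know whether a 1-bit scheme can have coefficient below 2 at $\alpha=1$.

## 7 Conclusion

The full-information variance of stable random projections is optimal among all linear schemes for sparsity and for the Euclidean norm. For every index in between, a finite-bit adaptive scheme does better. For the $\ell_1$ norm, two bits are enough to beat it, and recursive bisection saves more than 38% of the measurements. No non-adaptive design can save more than 25%.

## Appendix A. Proof of Theorem 1

A *probe* is a fixed procedure applied to i.i.d. $z_1,\dots,z_k\sim S(\alpha,e^\theta)$. It makes $c$ adaptive linear measurements of $z$, where $c\in\{1,\dots,k\}$ may be random, and returns a bounded function $T$ of the outcomes. Put $\Sigma=\sum_l\rho(z_l)$.

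**Lemma 1.** *Let $0<\alpha<2$, and suppose $d=E_0[T\Sigma]\ne0$. Then a 1-bit pilot round, followed by parallel copies of the probe, achieves the variance coefficient*
$$E_0c\cdot{\rm Var}_0(T)/d^2 .$$

*Proof.* Take $n_0=\lceil n^{2/3}\rceil$ projections and record whether $|y_j|^\alpha\le M$. Let $\tilde\Lambda$ be the 1-bit estimator of [11], which inverts the observed frequency, clipped to $[M,RM]$. On this range, the success probability has a derivative in $\log\Lambda_\alpha$ that is bounded away from zero. Hence $\theta=\log(\Lambda_\alpha/\tilde\Lambda)$ satisfies
$$|\theta|\le\log R,\qquad E\theta^4=O(n_0^{-2})=o(1/n).$$

Given the pilot, fresh normalized projections are i.i.d. $S(\alpha,e^\theta)$. Fix a small $\epsilon>0$, run $m=\lfloor(1-\epsilon)n/E_0c\rfloor$ independent probes, and set
$$\hat\theta=(\bar T-E_0T)/d,\qquad \hat\Lambda=\tilde\Lambda e^{\hat\theta}.$$

Because $\rho$ and $h$ are bounded, $E_\theta T$, $E_\theta T^2$ and $E_\theta c$ have two bounded derivatives in $\theta$. The derivative of $E_\theta T$ at zero is $d$. Given $\theta$, the bounded error $\hat\theta-\theta$ therefore has mean $O(\theta^2)$, variance $({\rm Var}_0T+O(|\theta|))/(md^2)$, and fourth central moment $O(m^{-2})$. It follows that
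$$E\big(e^{\hat\theta-\theta}-1\big)^2=\frac{{\rm Var}_0T}{md^2}+o(1/n).$$

Outside an event of probability $O(E\theta^4)$, we have $E_\theta c\le(1+\epsilon/2)E_0c$. By Hoeffding's inequality, more than $n$ measurements are needed with probability $o(1/n)$. In that case we stop and output $\tilde\Lambda$, which adds $o(1/n)$ to the risk. None of these bounds depends on $N$, $M$ or $x$. Finally, let $\epsilon\to0$ slowly with $n$. $\square$

Algorithm 1 is a probe with $k=2^D$ and $c=1+\#\{\nu\ {\rm split}\}$. For an internal node, let
$$\Delta_\nu=\rho(u_{\nu0})+\rho(u_{\nu1})-\rho(u_\nu).$$
The score of a statistic is the conditional mean of the full score, so $E[\Delta_\nu\mid u_\nu]=0$. Given $u_\nu$, the values below $\nu$ are independent of all other values in the tree. Thus the $\Delta_\nu$ are martingale differences in breadth-first order, and the event that $\nu$ is split is predictable. Telescoping gives
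$$\Sigma=\rho(u_{\rm root})+\sum_{\nu}\Delta_\nu,\qquad T=\rho(u_{\rm root})+\sum_{\nu\ \rm split}\Delta_\nu .$$
Hence $ET=0$, and both $E[T\Sigma]$ and $ET^2$ equal the numerator of (2). Lemma 1 proves (2).

For the $b$-bit version, round each measurement with a $2^b$-level quantizer that converges pointwise to the identity as $b\to\infty$. Run the algorithm on the node values computed from the rounded outcomes. Almost surely, no true node value is an endpoint of $B$. So for all large $b$ the same nodes are split, and the output converges to $T$. By bounded convergence, the coefficient in Lemma 1 converges to $V$. $\square$

## Appendix B. Proofs of Theorems 2 and 3

The density of $u$ is a convolution. Differentiating it twice in $\theta$ gives
$$\rho^2(u)-h(u)=E\big[(\rho(z_1)+\rho(z_2))^2-h(z_1)-h(z_2)\mid u\big].$$
This yields a case of Louis's identity [14]:
$$\iota(u)=E[h(z_1)+h(z_2)\mid u]-h(u).\tag{4}$$
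In particular, $\iota$ is bounded, even and continuous, with mean $I_\alpha$.

For a bounded, even, continuous function $g$, define
$$\mathcal Tg(t)=e^t\,E\big[g(z)e^{it^{1/\alpha}z}\big],\qquad t\ge0 .$$
By Fourier uniqueness, $\mathcal Tg$ determines $g$. Differentiating $\exp(-e^\theta t)$ at $\theta=0$ shows that
$$\mathcal T\rho=-t,\qquad \mathcal T(\rho^2-h)=t^2-t .\tag{5}$$
With $q=\mathcal T(h-I_\alpha)$, identity (4) becomes
$$\mathcal T(\iota-I_\alpha)(t)=q(wt)+q((1-w)t)-q(t).\tag{6}$$

**Proof of Theorem 3.** Suppose that $\iota\equiv I_\alpha$ for every $w$. By (6), the continuous function $q$ is additive, and so it is linear. By (5), $h=I_\alpha+\gamma\rho$ for a constant $\gamma$. The function $r(s)=\rho(e^{s/\alpha})$ then solves
$$r'=I_\alpha+\gamma r$$
on the whole real line. Since $r$ is bounded, it must be constant. This forces $h\equiv0$, which contradicts $Eh=I_\alpha>0$.

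So $\iota$ is non-constant for some $w$. It is continuous with mean $I_\alpha$, and hence exceeds $I_\alpha$ on some interval $B$. Apply Theorem 1 with this $B$ and $D=1$. $\square$

**Proof of Theorem 2.** For $\alpha=1$ and $z=\tan\phi$, we have
$$\rho=-\cos2\phi,\qquad h=\sin^22\phi,\qquad \rho^2-h=1-2h=\cos4\phi .$$
By (5), $q(t)=(t-t^2)/2$. By (6) with $w=1/2$, $\mathcal T(\iota-\frac12)=t^2/4$. Since (5) also gives $\mathcal T(\cos2\phi+\cos4\phi)=t^2$, formula (3) follows.

For $0\le j<D$, let $g_j(s)f(s)\,ds$ be the expected number of split nodes at depth $j$ with value in $ds$. A parent $u$ and a given child $s$ have joint density $2f(s)f(2u-s)$. Counting both children,
$$g_0=1_B,\qquad g_{j+1}(s)=1_B(s)\int4f(2u-s)\,g_j(u)\,du .\tag{7}$$
Convolution preserves the class of nonnegative even functions that are non-increasing on $[0,\infty)$. So every $g_j$ is in this class. On $B$,
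$$g_1(s)=\frac2\pi\big[\arctan(2\tau-s)+\arctan(2\tau+s)\big]\ge g_1(\tau)=\frac2\pi\Big(\frac\pi6+\frac\pi3\Big)=1 .$$
Thus $g_1\ge g_0$, and (7) gives $g_j\ge g_0$ for all $j$. Since $\int_Bf=1/3$, the expected number $m$ of splits is at least $D/3$.

On $B$, both $\iota$ and $g_j$ are non-increasing in $|s|$. Chebyshev's association inequality gives
$$\frac{\int(\iota-\frac12)g_jf}{\int g_jf}\ \ge\ \frac{\int_B(\iota-\frac12)f}{\int_Bf}=\frac6\pi\int_0^{\pi/6}\frac{\cos2\phi+\cos4\phi}4\,d\phi=\frac{9\sqrt3}{16\pi}.$$
Substituting in (2),
$$\frac1V\ge\frac12+\frac{9\sqrt3}{16\pi}\cdot\frac m{1+m},$$
and $m/(1+m)\ge D/(D+3)$. Letting $D\to\infty$ gives the bound on $V_1^{\rm ad}$. $\square$

## Appendix C. Proof of Theorem 4

Apply Lemma 1 with $T$ equal to the score of the seven-valued outcome. Let $J_1$ be the information in $Q(u)$, and let $J_2$ be the information in $Q(v)$ given $Q(u)=0$. Since $\Pr(Q(u)=0)=1/3$,
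$$V=\frac{4/3}{J_1+J_2/3}=\frac4{3J_1+J_2}.\tag{8}$$

The four values of $Q(u)$ have probabilities $\frac13,\frac16,\frac16,\frac13$. At $\theta=0$ we have $\partial_\theta\Pr(|u|\le t)=-2tf(t)$. Hence
$$J_1=\frac2{\pi^2}\Big[\frac94+6\Big(1-\frac{\sqrt3}2\Big)^2\Big]>0.4777 .$$

The pair $(u,v)$ has density $2f(u+v)f(u-v)$, which is symmetric in $u$ and $v$. By partial fractions, $F(t\mid u):=\Pr(|v|\le t\mid u)$ equals
$$\frac1\pi\Big[\arctan(t+u)+\arctan(t-u)+\frac1{2u}\log\frac{1+(t+u)^2}{1+(t-u)^2}\Big],$$
extended continuously to $u=0$. With $\omega=1+u^2$, the conditional density of $v$ is
$$\frac2\pi\Big(\omega-2v^2+\frac{4v^2+v^4}\omega\Big)^{-1}.$$
For $\omega<\omega'$, the first density exceeds the second exactly when $4v^2+v^4<\omega\omega'$. This single crossing shows that $F(t\mid u)$ decreases in $|u|$.

Given $|u|\le\tau$, the median of $|u|$ is $2-\sqrt3$. The formula for $F$ gives the following values, to four decimals.

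| $t_j$ | $F(t_j\mid0)$ | $F(t_j\mid2-\sqrt3)$ | $F(t_j\mid\tau)$ | $F(\tau\mid t_j)$ |
|---|---|---|---|---|
| $1/\sqrt3$ | 0.6090 | 0.5848 | 0.5064 | 0.5064 |
| $1$ | 0.8183 | 0.8030 | 0.7465 | 0.3655 |
| $\sqrt3$ | 0.9423 | 0.9373 | 0.9180 | 0.1889 |

Let $p_j=\Pr(|v|\le t_j\mid|u|\le\tau)$. By monotonicity,
$$\frac{F(t_j\mid2-\sqrt3)+F(t_j\mid\tau)}2\le p_j\le\frac{F(t_j\mid0)+F(t_j\mid2-\sqrt3)}2 .$$
Therefore $p_1\le0.597$, $\ 0.774\le p_2\le0.811$, and $0.927\le p_3\le0.940$.

Changing $\theta$ is equivalent to multiplying all thresholds by $e^{-\theta}$. Differentiating the ratio that defines $p_j$ gives
$$-\partial_\theta p_j=\kappa_jF(\tau\mid t_j)-\kappa_1\big(p_j-F(t_j\mid\tau)\big),\qquad \kappa_j=6t_jf(t_j).$$
Here $\kappa_1=\kappa_3=3\sqrt3/(2\pi)<0.827$ and $\kappa_2=3/\pi$. Conditionally on $|u|\le\tau$, we obtain
$$\partial_\theta EQ(v)=-\sum_j\partial_\theta p_j\ge0.9238-0.827\,(2.348-2.170)>0.776,$$
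$${\rm Var}\,Q(v)\le E\big(Q(v)-\tfrac12\big)^2=\tfrac14+2(1-p_2)+4(1-p_3)\le0.994 .$$
The Cramér–Rao inequality gives $J_2\ge0.776^2/0.994>0.605$. By (8), $V<4/2.038<1.97$. $\square$

## Appendix D. Proof of Theorem 5

Fix a smooth prior density for $\theta$, with compact support in $(0,\log R)$ and finite Fisher information $J_0$.

**Lemma 2.** *Fix $n$ and a class of schemes. Consider a sequence of parameters $(N,M,L)$ and of laws for $x$ given $\theta$, along which $\Lambda_\alpha/(Me^\theta)\to1$ in probability. Suppose that the outcomes of every deterministic scheme in the class can be simulated from a model whose density is $C^1$ in $\theta$ and whose Fisher information is at most $J$. The simulation may have total variation error $o(1)$, uniformly in $\theta$ and in the scheme. Then the worst-case relative mean square error of the class, with randomization allowed, is at least $1/(J+J_0+1)$.*

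*Proof.* Clipping $\hat t=\hat\Lambda/M$ to $[1,R]$ can only reduce the error. After clipping, the worst-case risk is at least $E(\hat te^{-\theta}-1)^2-o(1)$. This loss is bounded. We may therefore condition on the scheme's randomness and pass to the simulating model, at a further cost of $o(1)$.

Let $\ell$ be the logarithm of the joint density of $\theta$ and the data in that model. As in the van Trees inequality [3], integration by parts in $\theta$ gives
$$E\big[(\hat te^{-\theta}-1)(\partial_\theta\ell-1)\big]=1 .$$
Since $E(\partial_\theta\ell-1)^2\le J+J_0+1$, Cauchy–Schwarz completes the proof. $\square$

The upper bounds in Theorem 5 are attained by the sample mean of $y_j^2/2$ and by the clipped harmonic mean estimator [10]. For the latter, choose the stable index small enough in terms of $n$ and $L$. It remains to prove the lower bounds.

**The case $\alpha=2$.** For any $\alpha>0$, let the $x_i$ be i.i.d. $N(0,e^{2\theta/\alpha})$, let $M$ be the mean of $\Lambda_\alpha$ at $\theta=0$, and let $N\to\infty$. The measurement vectors can be orthonormalized as they are chosen. The outcomes are then $n$ i.i.d. normal variables, so $J=2n/\alpha^2$. Lemma 2 gives $V^{\rm ad}_\alpha\ge\alpha^2/2$.

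**The case $\alpha=0+$.** Let $M\ge 2R$ be an integer, $N=M^2$ and $p=e^\theta/M$. Independently for each $i$, let $x_i=0$ with probability $1-p$. Otherwise let $x_i>0$, with $\log x_i$ uniform on $[0,L]$. We take $L=N^3$ and let $M\to\infty$, so that $\Lambda_{0+}/(Me^\theta)\to1$ in probability.

We strengthen the scheme by revealing *pivots*. At step $j$, subtract from $a_j$ a combination of the earlier reduced vectors, so that the result $b_j$ vanishes at all earlier pivots. If every term $b_{ji}x_i$ is zero, the response is $0$ and there is no new pivot. Otherwise we reveal the index $i_j$ that maximizes $|b_{ji}x_i|$, and it becomes a pivot. The *real* response is $\langle b_j,x\rangle$, and the *ideal* response is $b_{ji_j}x_{i_j}$. In both cases, the scheme receives the combination of responses that undoes the reduction.

*The ideal transcript has little information.* It reveals the pivot values and, for every other coordinate, a constraint $x_i\le c_i$ with $c_i\in[0,\infty]$. Up to a factor free of $p$, its likelihood is
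$$p^k\prod_{i\ \text{not a pivot}}(1-p\lambda_i),$$
where $k\le n$ is the number of pivots and $\lambda_i\in[0,1]$ is the excluded fraction of $[0,L]$. The score has mean zero, so $E\sum_i p\lambda_i/(1-p\lambda_i)=Ek$. The Fisher information is therefore
$$E\sum_i\frac{p\lambda_i}{(1-p\lambda_i)^2}\le\frac n{1-p}.$$

*The two transcripts are close.* We change the responses from real to ideal one at a time, starting with the first. Condition on $j-1$ ideal steps. The non-pivot coordinates are then independent. Apart from an atom at zero, each has a density $\gamma_i/x$ on an interval, where $\gamma_i\le p/((1-p)L)\le1/L$.

The later transcript is a function of $i_j$, the $j$-th response, and the remaining non-pivot coordinates. So it suffices to compare the two joint laws of these quantities. Fix a non-pivot index $i$ with $b_{ji}\neq0$, and fix all the other coordinates. On the event $i_j=i$, the coordinate $x_i$ has sub-probability density $\gamma_i/x$ on an interval $[l,r]$. Passing to the real response replaces $x_i$ by $x_i+s$, where $|s|\le Nl$ because term $i$ is the largest throughout this interval.

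As a function on $\mathbb R$, this density has variation $2\gamma_i/l$. Its $L^1$ distance from its translate is thus at most $2|s|\gamma_i/l\le2N/L$. Summing over $i$ and $j$, the real and ideal transcripts differ in total variation by at most $2nN^2/L\to0$.

Since $p\to0$, Lemma 2 applies with any $J>n$. Hence $V_{0+}^{\rm ad}\ge1$. $\square$

## Appendix E. Proof of Theorem 6

We may assume that $A$ has rank $n$ and nonzero columns $A_i$. Define a norm on $\mathbb R^n$ by
$$\|\xi\|=\sum_i|\langle A_i,\xi\rangle| .$$
Then $y=Ax$ has characteristic function $\exp(-e^\theta\|\xi\|)$. Its information does not depend on $\theta$, so we work at $e^\theta=1/2$.

The score $\sigma(y)$ is bounded, even and centered. By Fourier uniqueness, cosine polynomials are dense among the even functions in $L^2$ of the law of $y$. It therefore suffices to prove
$$(E\sigma g)^2\le\tfrac{2n}3\,{\rm Var}\,g\tag{9}$$
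for
$$g(y)=\int e^{i\langle\xi,y\rangle}e^{-\|\xi\|/2}\,\psi(d\xi),$$
where $\psi$ is a finitely supported, symmetric, real signed measure.

Put $G(\xi,\eta)=\frac12(\|\xi\|+\|\eta\|-\|\xi-\eta\|)$ and
$$W(s)=\iint e^{-\|\xi\|-\|\eta\|+sG(\xi,\eta)}\,\psi(d\xi)\psi(d\eta).$$
The characteristic function gives
$$E\sigma g=\partial_\theta Eg=-\frac12\int\|\xi\|e^{-\|\xi\|}\psi(d\xi),\qquad{\rm Var}\,g=W(1)-W(0).\tag{10}$$

We will interpret this variance as that of a functional of a random polytope. See [15] for the polytope, and [16] for general lower bounds on variances of Poisson functionals.

**Step 1: Poisson hyperplanes.** Let $\mu$ be the measure on hyperplanes $\{\xi:\langle A_i,\xi\rangle=r\}$ obtained from Lebesgue measure in $r$ by summing over $i$. The hyperplanes separating $\xi$ from $\eta$ have measure $\|\xi-\eta\|$. Those separating $0$ from both points have measure $G(\xi,\eta)$.

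Let $Z_s$ be the cell containing $0$ in a Poisson hyperplane process of intensity $s\mu$. It is bounded and convex, and it has the law of $Z_1/s$. Also,
$$\Pr(\xi,\eta\in Z_s)=e^{-s(\|\xi\|+\|\eta\|-G(\xi,\eta))}.$$
Let $H^+$ be the side of a hyperplane $H$ that does not contain $0$, and let $\psi_s(d\xi)=e^{-(1-s)\|\xi\|}\psi(d\xi)$. Expanding the square shows that
$$W'(s)=E\int\psi_s(Z_s\cap H^+)^2\,\mu(dH).\tag{11}$$

**Step 2: reflection.** Let $\beta(H)=|Z_s\cap H^+|/|Z_s|$ be the fraction of volume that $H$ cuts off. By scaling,
$$E\int\beta^2\,d\mu=\Theta/s$$
for a constant $\Theta$.

Fix $\xi$. The map $\zeta\mapsto\xi-\zeta$ preserves $\mu$, the event $\{\xi\in Z_s\}$, and the set of hyperplanes separating $0$ from $\xi$. On that event, it exchanges $\beta$ and $1-\beta$ for these hyperplanes. Therefore
$$E\int1\{\xi\in Z_s\cap H^+\}\,\beta(H)\,\mu(dH)=\tfrac12\|\xi\|e^{-s\|\xi\|}.$$
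Integrating against $\psi_s$ and using (10),
$$-E\sigma g=E\int\psi_s(Z_s\cap H^+)\,\beta(H)\,\mu(dH).$$
By Cauchy–Schwarz and (11), $s\,(E\sigma g)^2\le\Theta\,W'(s)$. Integrating over $0<s<1$ gives
$$(E\sigma g)^2\le2\Theta\,{\rm Var}\,g .$$
It remains to show that $\Theta\le n/3$. From now on, $s=1$ and $Z=Z_1$.

**Step 3: an entropy bound.** We have $Z=\{\xi:-r_i^-<\langle A_i,\xi\rangle<r_i^+\text{ for all }i\}$, where the $r_i^\pm$ are independent standard exponentials. So $Z$ lies between the dilates of a fixed polytope by $\min r_i^\pm$ and $\max r_i^\pm$, and $\log|Z|$ is integrable.

Obtain $Z_{1+\delta}$ by adding an independent process of intensity $\delta\mu$. Let $\Phi$ be the measure of the hyperplanes that meet $Z$. Keeping only the event that exactly one new hyperplane meets $Z$, we get
$$n\log(1+\delta)=E\log\frac{|Z_1|}{|Z_{1+\delta}|}\ge\delta\,E\Big[e^{-\delta\Phi}\int-\log(1-\beta)\,d\mu\Big].$$
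Divide by $\delta$ and let $\delta\downarrow0$. By monotone convergence,
$$E\int-\log(1-\beta)\,d\mu\le n.\tag{12}$$

Next we replace the origin by a uniform point of $Z$. Let $\varphi\ge0$ with $\varphi(0)=0$. For $o\in Z$, put $Y(Z,o)=\int\varphi(\beta_o)\,d\mu$, where $\beta_o(H)$ is the fraction of $Z$ on the side of $H$ away from $o$. By stationarity,
$$E\big[1\{o\in Z\}\,Y(Z,o)/|Z|\big]=E\big[1\{-o\in Z\}\,Y(Z,0)/|Z|\big].$$
Integrating over $o\in\mathbb R^n$ gives
$$E\int\varphi(\beta)\,d\mu=E\int\big[(1-\beta)\varphi(\beta)+\beta\varphi(1-\beta)\big]d\mu,$$
where both integrals run over the hyperplanes cutting $Z$.

Write ${\rm Ent}(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$. Take $\varphi(\beta)=\beta^2$, and then $\varphi(\beta)=-\log(1-\beta)$. With (12), this gives
$$\Theta=E\int\beta(1-\beta)\,d\mu,\qquad E\int{\rm Ent}(\beta)\,d\mu\le n.\tag{13}$$

**Step 4: convexity.** Let $U(\beta)={\rm Ent}(\beta)-3\beta(1-\beta)$. We claim that $\int U(\beta)\,d\mu\ge0$ for every convex body $Z$. We argue one direction at a time, using concavity of sections as in [4].

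Fix $i$. Since $U(\beta)=U(1-\beta)$, we may take $\beta=\beta(r)$ to be the distribution function of $\langle A_i,\zeta\rangle$, with $\zeta$ uniform in $Z$. By Brunn–Minkowski, the density $\beta'(r)$ is log-concave. Write it as $P(\beta)$. Then $P$ is positive and concave on $(0,1)$, because $dP/d\beta=(\log\beta')'$. Consequently
$$\Omega(\beta)=\frac1{P(\beta)}+\frac1{P(1-\beta)}$$
is convex and symmetric about $1/2$, and so it is non-increasing on $(0,1/2]$.

On the other hand, $\int_0^{1/2}U\,d\beta=0$. The function
$$\frac{{\rm Ent}(\beta)}{\beta(1-\beta)}=\sum_{j\ge0}\frac{\beta^j+(1-\beta)^j}{j+1}$$
is decreasing on $(0,1/2]$. So $U$ changes sign exactly once on this interval, from positive to negative, at some $\beta_0$. Hence
$$\int U(\beta(r))\,dr=\int_0^{1/2}U\,\Omega\,d\beta\ge\Omega(\beta_0)\int_0^{1/2}U\,d\beta=0 .$$
Summing over $i$ proves the claim. By (13), $\Theta\le n/3$, and (9) follows.

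Finally, $\Pr(|x_i|>t)\sim2e^\theta/(\pi t)$. The weak law of large numbers with truncation gives
$$\frac{\sum_i|x_i|}{\frac2\pi N\log N}\to e^\theta$$
in probability. Lemma 2, with $M=\frac2\pi N\log N$ and $J=2n/3$, gives $V_1^{\rm na}\ge3/2$. $\square$
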